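\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Merge}{\mathit{Merge}}

\title{Simpler Approximation Algorithms for Scheduling Monotonic Moldable Tasks with an Initial Linear Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ independent monotonic moldable tasks on $m$ processors, where every task has a linear speedup on up to $\delta$ processors and no task may use more than $k\leq m$. For $\delta\geq 5$, Wu and Loiseau approximate the minimum makespan within a factor $(1+1/\lceil\sqrt{\delta}\,\rceil)(1+\epsilon)/(1-k/m)$. We give a short proof of a stronger result. Their task classification is replaced by one rule: merge two groups of tasks if each fills at most half of $\delta$ processors. For every $\delta\geq 1$, this gives the factor $(1+1/\lceil\delta/2\rceil)(1+\epsilon)$ in time $\mathcal{O}(n\log m\log(m/\epsilon))$. The same rule also yields their guarantee for throughput maximization with a common deadline.
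\end{abstract}

\section{Introduction}

A parallel task is moldable if the scheduler chooses its number of processors once, before it starts. Many such tasks parallelize almost perfectly on a few processors and lose efficiency on more. \citet{WL} formalized this behavior and showed that it allows fast algorithms with approximation ratios close to one. The purpose of this paper is to give a simple proof of their result.

\subsection{General Problem Description}

A set $\T=\{T_1,\dots,T_n\}$ of independent tasks, released at time zero, is to be executed without preemption on $m\geq 2$ identical processors. Task $T_j$ may be given any integer number $p\in[1,k_j]$ of processors, where $k_j\leq m$. It then runs for time $t_{j,p}>0$ and has workload $D_{j,p}=p\,t_{j,p}$. For $d>0$, let $\gamma(j,d)$ be the least $p\in[1,k_j]$ with $t_{j,p}\leq d$, or $+\infty$ if there is none.

There are two objectives. In \emph{makespan minimization}, all tasks are executed and the last completion time is minimized. In \emph{throughput maximization}, each task has a value $v_j\geq 0$, and the total value of the tasks completed by a deadline $\tau$ is maximized.

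\subsection{The Speedup Model, and Motivation}

\citet{WL} call $T_j$ \emph{$(\delta_j,k_j)$-monotonic}, for an integer $\delta_j\in[1,k_j]$, if $D_{j,p}$ is constant on $[1,\delta_j]$, while on $[\delta_j,k_j]$ it increases and $t_{j,p}$ decreases. Let $\delta=\min_j\delta_j$ and $k=\max_j k_j$. We use only the following immediate consequence of this definition.

\begin{property}\label{prop-model}
For every task $T_j$, (i) $t_{j,p}$ is non-increasing and $D_{j,p}$ is non-decreasing in $p\in[1,k_j]$, and (ii) $\delta\leq k_j$ and $D_{j,p}=D_{j,1}$ for all $p\in[1,\delta]$.
\end{property}

As in their paper, reading a value $t_{j,p}$ or performing an arithmetic operation takes constant time. Thus binary search finds $\gamma(j,d)$ in time $\mathcal{O}(\log m)$. We take $\delta_j$ and $k_j$ as known; the $\mathcal{O}(n\log m)$ time that Wu and Loiseau spend on locating them is absorbed by all our bounds.

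For $\delta\geq 5$, let
\[
u=\lceil\sqrt{\delta}\,\rceil-1,\qquad \theta(\delta)=\frac{u+1}{u+2}\Bigl(1-\frac{k}{m}\Bigr).
\]
The main theorem of \citet{WL} is a $(1+\epsilon)/\theta(\delta)$-approximation for the makespan. They also obtain a $\theta(\delta)$-approximation for the throughput. Their proof divides the tasks into four classes and packs three of them onto blocks of exactly $u^2+1$ processors. Filling blocks of a prescribed size is the source of its length. It requires auxiliary parameters that satisfy five relations, bounds for each class, and an analysis of the blocks that mix classes. None of this is needed if the tasks are grouped first and the size of each block is chosen afterwards.

\subsection{Algorithmic Results}

Throughout the paper, let
\[
h=\lceil\delta/2\rceil,\qquad r=\frac{h}{h+1}.
\]

\begin{theorem}\label{thm-makespan}
For tasks satisfying Property~\ref{prop-model} with any $\delta\geq 1$, and any $\epsilon\in(0,1)$, makespan minimization has a $(1+\epsilon)/r$-approximation algorithm that runs in time $\mathcal{O}(n\log m\log(m/\epsilon))$.
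\end{theorem}

\begin{theorem}\label{thm-throughput}
For tasks satisfying Property~\ref{prop-model} with any $\delta\geq 1$, throughput maximization with a common deadline has an $r(1-k/m)$-approximation algorithm that runs in time $\mathcal{O}(n\log(nm))$.
\end{theorem}

These theorems contain both results of Wu and Loiseau (see Table~\ref{table-comparison}). Indeed, $\delta\geq 5$ implies $\delta/2\geq\sqrt{\delta}$, so $h\geq u+1$ and
\[
r\;\geq\; r(1-k/m)\;\geq\;\theta(\delta).
\]
Their running time for the makespan involves $t_m=\max_j t_{j,1}$ and hence presupposes a unit of time. With the normalization $t_m\geq 1$, our bound, which does not depend on the unit, is at most theirs.

Theorem~\ref{thm-makespan} also removes the need for $m$ to be much larger than $k$. For $\delta=25$, apart from the factor $1+\epsilon$, the ratio drops from $\frac{6}{5}(1-k/m)^{-1}$ to $\frac{14}{13}$.

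\begin{table}[ht]
\centering
\caption{Results for $(\delta_j,k_j)$-Monotonic Tasks}\label{table-comparison}
\smallskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
 & \citet{WL}, $\delta\geq 5$ & This paper, $\delta\geq 1$\\ \hline
Makespan: ratio & $\bigl(1+\frac{1}{\lceil\sqrt{\delta}\,\rceil}\bigr)\frac{1+\epsilon}{1-k/m}$ & $\bigl(1+\frac{1}{\lceil\delta/2\rceil}\bigr)(1+\epsilon)$\\ \hline
Makespan: time & $\mathcal{O}(n\log m\log(nmt_m/\epsilon))$ & $\mathcal{O}(n\log m\log(m/\epsilon))$\\ \hline
Throughput: ratio & $\frac{\lceil\sqrt{\delta}\,\rceil}{\lceil\sqrt{\delta}\,\rceil+1}\bigl(1-\frac{k}{m}\bigr)$ & $\frac{\lceil\delta/2\rceil}{\lceil\delta/2\rceil+1}\bigl(1-\frac{k}{m}\bigr)$\\ \hline
Throughput: time & $\mathcal{O}(n^2\log m)$ & $\mathcal{O}(n\log(nm))$\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec-related} reviews earlier work, and Section~\ref{sec-overview} explains the idea. Section~\ref{sec-merge} gives the scheduling algorithm, from which Section~\ref{sec-objectives} derives the two theorems. Section~\ref{sec-conclusions} concludes. The proofs use no external result.

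\section{Related Work}\label{sec-related}

\subsection{Makespan Minimization}

For monotonic tasks, that is, under Property~\ref{prop-model}(i) alone, \citet{MRT} give a $(\frac32+\epsilon)$-approximation, and \citet{JL} make its running time polynomial in $\log m$. \citet{JO} and \citet{EJO} lower the ratio to about $1.4593+\epsilon$ and $1.4353+\epsilon$ respectively, in time $\mathcal{O}(nm\log\frac1\epsilon)$. There is also a polynomial time approximation scheme \citep{JL}, but its running time is far above those in Table~\ref{table-comparison}.

The closest work is \citet{WL}, and we know of no other proof of its main theorem. We keep its overall plan, in which one utilization bound serves both objectives. We also keep its idea of using the linear speedup to stack tasks on common processors at no cost in workload.

Our other ingredients are known as well. For $m\geq 8n/\epsilon$, \citet{JL} run all tasks side by side, each on $\gamma(j,d)$ processors, and observe that rounding loses less than one processor per task. We apply that rule to groups of tasks. Lemma~\ref{lemma-weight} restates standard facts about $\gamma(j,d)$ \citep{MRT}. The binary search is the dual approximation method of \citet{HS}. Merging until at most one bin is half empty is a folklore argument in bin packing. Our contribution is to observe that this merging, followed by rounding the size of each group, can replace the whole classification.

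\subsection{Throughput Maximization}

\citet{WL} accept moldable tasks in order of value per unit of workload and compare the result with the fractional knapsack bound, which goes back to \citet{Dantzig}. Section~\ref{sec-throughput} follows their argument with our scheduling algorithm in place of theirs.

\section{Overview of the Approach}\label{sec-overview}

Fix a target time $d$. A task with workload $xd$ would fill $x$ processors if processors were divisible, and it actually needs $\lceil x\rceil$. The relative loss is small when $x$ is large, so only small tasks cause trouble.

Tasks with total workload at most $\delta d$ can be executed one after another within the range of linear speedup, where they behave like a single task. We may therefore merge any two groups that each have workload at most $\delta d/2$. In the end, all groups but one have workload above $\delta d/2$. Rounding increases their demand for processors by a factor of at most $1+1/h$, and the exceptional group loses less than one processor.

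\section{The Algorithm $\Merge$}\label{sec-merge}

In this section, $d>0$ is fixed and every $\gamma(j,d)$ is finite.

\subsection{Task Weights}

Define the \emph{weight} of a task $T_j$ and of a set $\Sset\subseteq\T$ by
\[
w_j=\frac{D_{j,\gamma(j,d)}}{d},\qquad w(\Sset)=\sum_{T_j\in\Sset}w_j .
\]

\begin{lemma}\label{lemma-weight}
(i) For every task, $\gamma(j,d)=\lceil w_j\rceil$. (ii) If $\Sset$ can be completed on $m$ processors by a time $d'\leq d$, then $w(\Sset)\leq md'/d$.
\end{lemma}

\begin{proof}
(i) Let $p=\gamma(j,d)$. Since $0<t_{j,p}\leq d$, we have $0<w_j\leq p$. If $p>1$, then $t_{j,p-1}>d$, so $w_j\geq D_{j,p-1}/d>p-1$ by Property~\ref{prop-model}(i).

(ii) In such a schedule, each $T_j\in\Sset$ has at least $\gamma(j,d)$ processors and hence workload at least $w_jd$. The workloads sum to at most $md'$.
\end{proof}

\subsection{Algorithm Description}

Call a group of tasks \emph{light} if its weight is at most $\delta/2$.

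\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm $\Merge(d)$}
\begin{enumerate}
\item For $j=1,\dots,n$: create the group $\{T_j\}$, and if there are now two light groups, merge them.
\item Give each group $\G$ its own $\lceil w(\G)\rceil$ processors. Execute its tasks one after another from time zero, each on all of these processors.
\end{enumerate}
\end{minipage}}
\end{center}

After each iteration of Step~1, at most one group is light, and every group with two or more tasks has weight at most $\delta$. Computing the weights takes time $\mathcal{O}(n\log m)$, and the rest takes time $\mathcal{O}(n)$.

Let $\Sset_i=\{T_1,\dots,T_i\}$, and let $P_i$ be the sum of $\lceil w(\G)\rceil$ over the groups present after iteration $i$. This is the number of processors that $\Merge(d)$ asks for when it is run on $\Sset_i$.

\subsubsection{Example}

Let $\delta=5$, and let the weights be $2.2$, $1.4$, $3.1$, $0.5$, $1.0$, $0.8$ in this order. The groups are $\{T_1,T_2\}$, $\{T_3\}$ and $\{T_4,T_5,T_6\}$, with weights $3.6$, $3.1$ and $2.3$. They receive $4$, $4$ and $3$ processors, so $P_6=11$. Only the last group is light.

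\subsubsection{Algorithm Analysis}

\begin{lemma}\label{lemma-feasible}
$\Merge(d)$ respects the bounds $k_j$ and completes every group by time $d$.
\end{lemma}

\begin{proof}
Let $p=\lceil w(\G)\rceil$. If $\G=\{T_j\}$, then $p=\gamma(j,d)$ by Lemma~\ref{lemma-weight}(i), and the claim holds. Otherwise $w(\G)\leq\delta$, so every $T_j\in\G$ satisfies $\gamma(j,d)=\lceil w_j\rceil\leq p\leq\delta\leq k_j$. By Property~\ref{prop-model}(ii), its workload on $p$ processors is still $w_jd$. The group thus takes time $w(\G)d/p\leq d$.
\end{proof}

\begin{proposition}\label{prop-utilization}
For every $i\in[1,n]$, we have $w(\Sset_i)>r(P_i-1)$.
\end{proposition}

\begin{proof}
A group that is not light has weight $x>\delta/2\geq h-\frac12$. We claim that $\lceil x\rceil-x<x/h$. If $x\geq h$, then $\lceil x\rceil-x<1\leq x/h$. If $x<h$, then $\lceil x\rceil-x<\frac12\leq 1-\frac{1}{2h}<x/h$. This proves the claim, so $\lceil x\rceil<x(1+1/h)=x/r$.

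The light group, if there is one, has a weight $x$ with $\lceil x\rceil<x+1\leq x/r+1$. Summing over all groups gives $P_i<w(\Sset_i)/r+1$.
\end{proof}

\section{Application to Two Objectives}\label{sec-objectives}

\subsection{Makespan Minimization}

Let $d^*$ be the optimal makespan. Say that $d$ is \emph{accepted} if every $\gamma(j,d)$ is finite and $\Merge(d)$ has $P_n\leq m$. This can be tested in time $\mathcal{O}(n\log m)$. By Lemma~\ref{lemma-feasible}, an accepted $d$ comes with a feasible schedule of makespan at most $d$.

\begin{proof}[Proof of Theorem~\ref{thm-makespan}]
Every $d\geq d^*/r$ is accepted. Indeed, every $\gamma(j,d)$ is finite because $d\geq d^*$. Proposition~\ref{prop-utilization} and Lemma~\ref{lemma-weight}(ii) then give
\[
r(P_n-1)<w(\T)\leq md^*/d\leq rm,
\]
so the integer $P_n$ is at most $m$.

It remains to search for $d$. Let $t=\sum_j t_{j,1}$. Start with $L=t/m$ and $U=t$, and store the schedule that runs all tasks on one processor. While $U>(1+\epsilon)L$, test $d=(L+U)/2$. If $d$ is accepted, store its schedule and set $U=d$; otherwise set $L=d$.

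The stored schedule always has makespan at most $U$. Also, $L\leq d^*/r$ throughout: initially $L\leq d^*$, since every schedule has total workload at least $t$, and a rejected $d$ is below $d^*/r$. Hence the final makespan is at most $(1+\epsilon)L\leq(1+\epsilon)d^*/r$.

After $s$ tests, $U-L\leq t/2^s$ and $L\geq t/m$. The search therefore stops after at most $\lceil\log_2(m/\epsilon)\rceil$ tests, which gives the running time.
\end{proof}

\subsection{Throughput Maximization with a Common Deadline}\label{sec-throughput}

No schedule completes a task with $\gamma(j,\tau)=+\infty$ by time $\tau$. We discard such tasks and let $n\geq 1$ count the remaining ones. Take $d=\tau$ and sort the tasks so that $v_1/w_1\geq\dots\geq v_n/w_n$. Compute $P_1,\dots,P_n$, and let $i$ be the largest index with $P_i\leq m$; it exists because $P_1=\gamma(1,\tau)\leq m$. Output the schedule of $\Merge(\tau)$ for $\Sset_i$.

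\begin{proof}[Proof of Theorem~\ref{thm-throughput}]
The schedule is feasible by Lemma~\ref{lemma-feasible} and is found in time $\mathcal{O}(n\log m+n\log n)$. If $i=n$, it is optimal. Suppose that $i<n$, and write $W=w(\Sset_i)$ and $V=v_1+\dots+v_i$.

Creating the group $\{T_{i+1}\}$ adds $\lceil w_{i+1}\rceil=\gamma(i+1,\tau)\leq k$ processors. Merging adds none, since $\lceil x+y\rceil\leq\lceil x\rceil+\lceil y\rceil$. Thus $P_i\geq P_{i+1}-k\geq m+1-k$, and Proposition~\ref{prop-utilization} gives
\[
r(m-k)<W\leq P_i\leq m.
\]

Let $\Sset^*$ be the set of tasks completed by time $\tau$ in an optimal schedule, and let $V^*$ be its value. By Lemma~\ref{lemma-weight}(ii), $w(\Sset^*)\leq m$. Put $\lambda=v_i/w_i$. The number $v_j-\lambda w_j$ is non-negative for $j\leq i$ and non-positive for $j>i$; in particular, $\lambda\leq V/W$. Therefore
\[
V^*\leq\lambda m+\sum_{T_j\in\Sset^*}(v_j-\lambda w_j)\leq\lambda m+(V-\lambda W)\leq V+\frac{V}{W}(m-W)=\frac{m}{W}\,V .
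\]
It follows that $V\geq(W/m)V^*\geq r(1-k/m)V^*$.
\end{proof}

\section{Conclusions}\label{sec-conclusions}

For monotonic tasks with a linear speedup on up to $\delta$ processors, one merging rule and one rounding estimate prove both results of \citet{WL}. They also reduce the term $1/\lceil\sqrt{\delta}\,\rceil$ in the makespan ratio to $1/\lceil\delta/2\rceil$ and remove the dependence of that ratio on $k/m$.

For $\delta\geq 2$, no other way of completing the tasks by time $d$ satisfies Proposition~\ref{prop-utilization} with a larger constant than $r$. To see this, take $n$ tasks with $\delta_j=k_j=\delta$ and $t_{j,1}=(h+\eta)d$, where $0<\eta<1$. Each has $\gamma(j,d)=h+1\leq\delta$ and lasts longer than $d/2$ even on $\delta$ processors. In any schedule that ends by time $d$, all tasks are therefore running at time $d/2$. This takes at least $n(h+1)$ processors for a total weight of $n(h+\eta)$, and $n(h+\eta)/(n(h+1)-1)$ tends to $r$ as $\eta\to0$ and $n\to\infty$. This example limits the utilization bound only; it is not a hardness result for either objective.

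\end{document}
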